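# Survival in Particle Thompson Sampling without Sample-Path Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies which particles survive in particle Thompson sampling (PTS), a version of Thompson sampling whose finite set of candidate parameters need not contain the truth. Zhou, Hajek, Choi and Walid proved a necessary survival condition for sample paths that have a decay gap and a limiting empirical distribution. We replace these hypotheses by a nondegeneracy condition on the drift matrix, which holds almost surely for Bernoulli bandits with random particles. For any numbers of actions and particles, we prove a time-dependent form of their condition and a new strict inequality. For sets of at most three particles, we obtain a necessary and sufficient criterion. With two actions, this proves their convergence conjecture, apart from endpoint ties, where it can fail. With three actions and generic particles, PTS almost surely either settles or approaches a polygonal limit cycle. We identify the survivors in both cases and show that there can be arbitrarily many.

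## 1 Introduction

In a bandit problem, the actions of a learner determine both its rewards and the data it sees. *Thompson sampling* draws a parameter from the posterior and plays the best action for that parameter. *Particle Thompson sampling* (PTS) does so with a posterior carried by finitely many fixed parameters, called particles. Typically none of them is correct. The best-fitting particle then depends on which actions have been played, and those actions depend on which particles have fit well.

Zhou, Hajek, Choi and Walid [1] describe this feedback by a drift matrix $D$. Their main result says that the set $S$ of survivors and the limiting average weights $\pi$ satisfy

$$\arg\max(\pi D)=\operatorname{supp}(\pi)=S. \tag{1}$$

The result assumes that the other particles decay exponentially and that the log-weight ratios of the survivors have a limiting empirical distribution. These are hypotheses on the outcome of the algorithm. Also, (1) can have solutions that PTS almost never selects.

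We prove the following.

- **Any number of actions.** For nondegenerate $D$, a time-dependent form of (1) holds on almost every sample path. The leading particles must also be *counter-reinforcing*, a strict inequality that (1) does not imply (Proposition 1).
- **A converse.** We give a sufficient condition for a set to survive with convergent average weights, with positive probability. For sets of at most three particles it is also necessary (Proposition 3).
- **Two and three actions.** We prove the two-arm conjecture of [1], with a necessary proviso about ties (Corollary 4). For three actions and any number of generic particles, we determine the long-run behavior (Proposition 5).
- **Many survivors.** The conditional bound of $K$ survivors for $K$ arms in [1, Corollary 2] fails without its hypothesis for every $K\ge3$. All the particles can survive (Proposition 6).

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 contains the general results, Section 5 treats two and three actions, and Section 6 states what remains open. The proofs are in the appendices.

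## 2 Related Work

Gopalan, Mannor and Mansour [2] analyze Thompson sampling with a finite prior that contains the true parameter. Without that assumption, [1] proves (1) conditionally, treats two particles in a two-arm Bernoulli bandit, and conjectures the two-arm behavior for any number of particles.

Dai, Chen and Qian [3] give the closest later results. They classify the two-model Gaussian case. For larger classes they give sufficient conditions for ergodicity or transience, based on an angle condition or on definiteness of the drift. We need neither condition.

Esponda, Pouzo and Yamamoto [4] show that misspecified posteriors concentrate on the currently best-fitting models, and that action frequencies track a differential inclusion. They also give nonconvergent examples. Their inclusion admits every solution of (1) as a rest point. Li and Oikonomou [5] show that the frequencies of a myopic agent converge with two actions and need not converge with three. Thus convergence with two actions and the possibility of cycling are known phenomena. What is new here is the selection among solutions, the three-action classification, and the identification of the survivors.

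The weights of PTS form a stochastic replicator process. For replicator diffusions, Hofbauer and Imhof [6] prove that convergent time averages are Nash equilibria, and they obtain transience under conditional positive definiteness. Our inequality is a stochastic counterpart of the trace condition for deterministic permanence [7, Chapter 13]. Our sufficient condition is of the type introduced by Jansen [8].

The proofs use average Lyapunov functions as in [9, 10] and occupation measures as in [11]. Our case analysis of three tied particles parallels the classification of three-species diffusions by Hening, Nguyen and Schreiber [12]. Proposition 6 subdivides a side of the Shapley triangle studied by Gaunersdorfer and Hofbauer [13].

## 3 Setup and Preliminaries

### 3.1 Stochastic bandit problem

Playing action $a$ yields an observation with density $P_{\theta^*}(\cdot\mid a)$, independently of the past. The parameter $\theta^*$ is fixed and unknown. For each parameter $\theta$, let $A(\theta)$ be a fixed action that maximizes the expected reward under $\theta$.

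**Example 1** (Bernoulli bandit). There are $K$ arms, and $\theta\in[0,1]^K$ lists their success probabilities. The action $A(\theta)$ is an arm with the largest $\theta_a$.

### 3.2 Particle Thompson sampling (PTS)

Fix particles $\theta^{(1)},\dots,\theta^{(N)}$ with positive initial weights $w_0$, and write $A(i)=A(\theta^{(i)})$. At time $t$, PTS draws $I_t\sim w_{t-1}$, plays $A_t=A(I_t)$ and observes $Y_t$. It then sets

$$w_{t,j}=\frac{w_{t-1,j}e^{\ell_{t,j}}}{\sum_k w_{t-1,k}e^{\ell_{t,k}}},\qquad \ell_{t,j}=\ln\frac{P_{\theta^{(j)}}(Y_t\mid A_t)}{P_{\theta^*}(Y_t\mid A_t)}.$$

Let $n_t=\sum_{u<t}w_u$ and $\bar w_t=n_t/t$. Let $r_t$ be the vector of action frequencies up to time $t$. We interpolate these sequences linearly. The set of *survivors* is $S=\{i:w_{t,i}\not\to0\}$.

## 4 An Almost-Sure Analysis of PTS

Notation: $\Delta$ is the set of probability row vectors on $[N]$, $e_i$ is a unit vector, and $\mathbf 1$ is the all-ones vector.

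**Definition 1** (Drift matrix [1]). Let $d_{j,a}=\mathrm{KL}\big(P_{\theta^*}(\cdot\mid a)\,\|\,P_{\theta^{(j)}}(\cdot\mid a)\big)$ and $D_{ij}=-d_{j,A(i)}$. We also write $B_{ij}=D_{ij}-D_{ii}$.

The vectors $pB$ and $pD$ differ by a multiple of $\mathbf 1$. Call a nonempty set $T\subseteq[N]$ *feasible* if $T\subseteq\arg\max(pD)$ for some $p\in\Delta$.

**Assumption 1** (Second moments). $\mathbb E[\ell_{t,j}^2\mid I_t=i]<\infty$ for all $i,j$.

**Assumption 2** (Nondegeneracy). Whenever $T$ is feasible, $p\in\Delta$, and $pB$ is constant on $T$:

- (a) $|T|\le|A(\operatorname{supp}p)|$;
- (b) if $\operatorname{supp}p\subseteq T$ and $|T|\ge2$, the constant is not zero.

Assumption 1 is weaker than the bounded likelihood ratios assumed in [1], and it allows Gaussian observations. Assumption 2 is not needed in [1], but it can be checked from the model. Both hold almost surely for a Bernoulli bandit with independent uniform particles (Lemma 16).

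Call a feasible set $T$ *balanced* if $pB$ is constant on $T$ for some $p\in\Delta$ supported in $T$. By Assumption 2(a), the particles of $T$ then have distinct actions, and $p$ has support exactly $T$. The vector $p$ is unique, since the line through two such vectors would contain one with smaller support. Denote it by $\pi(T)$, denote the constant by $v(T)$, and put

$$\rho(T)=\pi(T)B-v(T)\mathbf 1 .$$

The vector $\rho(T)$ vanishes on $T$. By Assumption 2(a), $\rho_j(T)\ne0$ if $j\notin T$ and $T\cup\{j\}$ is feasible. For a singleton, $v(\{i\})=0$ and $\rho_j(\{i\})=B_{ij}$.

**Definition 2.** A balanced set $T$ is *counter-reinforcing* (CR) if it is a singleton or $v(T)>0$. A CR set $T$ is *stable* if there is $q\in(0,\infty)^T$ such that

$$\sum_{j\in T}q_j\rho_j(U)>0\quad\text{for every CR set }U\subsetneq T. \tag{2}$$

A *sink* is a stable set $T$ with $\rho_j(T)<0$ for all $j\notin T$. PTS *settles at* $T$ if $\bar w_t\to\pi(T)$.

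A feasible pair is CR exactly when $B_{ij},B_{ji}>0$, in agreement with [1]. Singletons and CR pairs are stable. An *exit* of a feasible triple $T$ is a CR set $U\subsetneq T$ with $\rho_j(U)<0$ on $T\setminus U$. A CR triple is stable exactly when it has no exit (Lemma 12).

**Definition 3.** A *scaling limit* of a sample path is a locally uniform limit $n(s)$, $s\ge0$, of the functions $s\mapsto n_{st_k}/t_k$ with $t_k\to\infty$. Its *leaders* at time $s>0$ are $L(s)=\arg\max(n(s)D)$.

The rescaled functions are uniformly Lipschitz, so every sequence $t_k\to\infty$ has a subsequence that gives a scaling limit.

**Proposition 1** (Almost-sure survival condition). *Under Assumptions 1 and 2, with probability one, every scaling limit has the following properties at almost every $s>0$. Write $\pi=\dot n(s)$.*

*(a) The set $L(s)$ is balanced, $\pi=\pi(L(s))$, and*
$$\arg\max(n(s)D)=\operatorname{supp}(\dot n(s)). \tag{3}$$

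*(b) The set $L(s)$ is CR. That is, if $|L(s)|\ge2$, then*
$$\sum_i\pi_iD_{ii}<\sum_{i,j}\pi_i\pi_jD_{ij}. \tag{4}$$

*(c) If $|L(s)|\le3$, then $L(s)$ is stable.*

When $n(s)=s\pi$, identity (3) is the first equality in (1). Inequality (4) says that, on average, a leader fits the data from its own action worse than it fits the pooled data of the group.

Parts (b) and (c) each exclude further solutions of (1). For both

$$B=\begin{pmatrix}0&1&-2\\-2&0&1\\1&-2&0\end{pmatrix}\qquad\text{and}\qquad B=\begin{pmatrix}0&3&1\\3&0&1\\-1&-1&0\end{pmatrix},$$

the uniform vector solves (1). In the first case it violates (b). In the second it satisfies (b) but violates (c), because $\{3\}$ is an exit.

**Corollary 2.** *Under Assumptions 1 and 2, the following hold almost surely.*

*(a) If $r_t$ converges, then $S$ is CR, $\bar w_t\to\pi=\pi(S)$, and (1) holds. Moreover $t^{-1}\ln w_{t,j}\to\rho_j(S)<0$ for $j\notin S$. If also $|S|\le3$, then $S$ is a sink.*

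*(b) If the particles use $K<N$ distinct actions, the $(K+1)$th largest coordinate of $w_t$ decays exponentially.*

The sample-path hypothesis of [1] implies that $r_t$ converges. So for nondegenerate $D$, part (a) strengthens the main result of [1] under a weaker hypothesis on the path. The next result is a converse.

**Proposition 3** (Sufficient survival condition). *Under Assumptions 1 and 2, PTS settles at each sink $T$ with positive probability. It does so almost surely on the event that $\rho(T)$ is a limit point of $t^{-1}\ln w_t$. Consequently, a set of at most three particles is the support of $\lim\bar w_t$ with positive probability if and only if it is a sink.*

These results are proved in Appendix A.

## 5 PTS with Two or Three Actions

**Corollary 4.** *Under Assumptions 1 and 2, if the particles use at most two actions, then PTS almost surely settles at a sink.*

Consider a two-arm Bernoulli bandit with particles in $(0,1)^2$, and draw the lines $r\mapsto rd_{i,1}+(1-r)d_{i,2}$. Conjecture 14 of [1] assumes that these lines are distinct and that at most two are lowest at each $r\in(0,1)$. It asserts that the frequency of arm 1 converges to a point of a *contraction set*, and that exactly the particles associated with that point survive. The contraction set consists of the endpoints whose lowest particle prefers the arm played there, and the points where a CR pair is lowest.

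Suppose also that the lowest line is unique at $r=0$ and at $r=1$. The lines of a feasible pair then cross in $(0,1)$ and differ at both endpoints, which gives Assumption 2. The sinks are exactly the sets associated with the contraction set. Hence Corollaries 2 and 4 prove the conjecture, and by Proposition 3 every point of the contraction set occurs with positive probability.

The endpoint proviso cannot be dropped. Take $\theta^*=(0.5,0.5)$ and particles $(0.2,0.6)$ and $(0.3,0.6)$. Their weights never change, although the conjecture predicts one survivor.

With three actions there is exactly one further generic behavior.

**Proposition 5** (Three actions). *Suppose that Assumption 1 holds and the particles use three actions. If $d=(d_{j,a})\in\mathbb R^{3N}$ lies outside a fixed Lebesgue-null set, then almost surely one of the following occurs.*

*(i) PTS settles at a sink.*

*(ii) The limit points of $r_t$ form a simple closed polygon $\Gamma$ in the interior of the frequency triangle. Every locally uniform limit of $\tau\mapsto r_{t_ke^\tau}$ with $t_k\to\infty$ runs around $\Gamma$ periodically.*

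*In both cases the non-survivors decay exponentially, and the set $\Pi$ of limit points of $\bar w_t$ satisfies*

$$\bigcup_{\pi'\in\Pi}\arg\max(\pi'D)=\operatorname{supp}(\pi)=S\qquad\text{for every }\pi\in\Pi. \tag{5}$$

The proposition applies almost surely to a three-arm Bernoulli bandit with independent uniform particles. In case (ii), the running average regret has no limit unless the three actions have equal mean rewards. This case occurs with positive probability.

**Proposition 6** (All particles can survive). *Consider a Bernoulli bandit with $K\ge3$ arms and any $\theta^*\in(0,1)^K$, and let $N\ge3$. For almost every particle set in some nonempty open subset of $(0,1)^{KN}$, almost surely $\bar w_t$ does not converge and $\limsup_tw_{t,i}=1$ for every $i\in[N]$.*

So the bound $K$ always holds for the particles that carry weight at any one late time, by Corollary 2(b), but not for the survivors. The results of this section are proved in Appendix B.

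## 6 Conclusions and Future Work

For nondegenerate particles, the survival identity of [1] holds in the form (3) with no hypothesis on the sample path, and the leaders must be counter-reinforcing. With at most three actions, the generic outcomes are sinks and polygonal cycles.

Two questions are left open. For sets of four or more particles, we show that being CR is necessary for settling and that being a sink is sufficient, but we have no exact criterion. With four or more actions, we do not know whether (5) holds generically on paths whose frequencies do not converge.

## References

[1] Z. Zhou, B. Hajek, N. Choi and A. Walid. Regenerative particle Thompson sampling. arXiv:2203.08082, 2022.

[2] A. Gopalan, S. Mannor and Y. Mansour. Thompson sampling for complex online problems. *ICML*, 2014.

[3] X. Dai, D. Chen and Y. Qian. Dynamic decision-making under model misspecification: a stochastic stability approach. arXiv:2602.17086, 2026.

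[4] I. Esponda, D. Pouzo and Y. Yamamoto. Asymptotic behavior of Bayesian learners with misspecified models. *J. Econ. Theory* 195, 2021.

[5] Y. Li and A. Oikonomou. Dynamics and contracts for an agent with misspecified beliefs. arXiv:2405.20423, 2024.

[6] J. Hofbauer and L. A. Imhof. Time averages, recurrence and transience in the stochastic replicator dynamics. *Ann. Appl. Probab.* 19, 2009.

[7] J. Hofbauer and K. Sigmund. *Evolutionary Games and Population Dynamics*. Cambridge University Press, 1998.

[8] W. Jansen. A permanence theorem for replicator and Lotka–Volterra systems. *J. Math. Biol.* 25, 1987.

[9] S. J. Schreiber, M. Benaïm and K. A. S. Atchadé. Persistence in fluctuating environments. *J. Math. Biol.* 62, 2011.

[10] M. Benaïm and S. J. Schreiber. Persistence and extinction for stochastic ecological models with internal and external variables. *J. Math. Biol.* 79, 2019.

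[11] T. G. Kurtz. Averaging for martingale problems and stochastic approximation. In *Applied Stochastic Analysis*, Springer, 1992.

[12] A. Hening, D. H. Nguyen and S. J. Schreiber. A classification of the dynamics of three-dimensional stochastic ecological systems. *Ann. Appl. Probab.* 32, 2022.

[13] A. Gaunersdorfer and J. Hofbauer. Fictitious play, Shapley polygons, and the replicator equation. *Games Econ. Behav.* 11, 1995.

## Appendix A. Proofs of Proposition 1, Corollary 2 and Proposition 3

Assumptions 1 and 2 are in force throughout this appendix.

### A.1 Invariant distributions

The update rule defines a Markov chain on all of $\Delta$, and it preserves supports. Let $Q$ be its transition operator. Put

$$X_t=-\ln w_t,\qquad \xi_t=\Big(\ln\sum_kw_{t-1,k}e^{\ell_{t,k}}\Big)\mathbf 1-\ell_t,\qquad \Xi_t=\xi_1+\dots+\xi_t .$$

Then $X_t=X_0+\Xi_t$ on $\operatorname{supp}w_0$. Since $\|\xi_t\|_\infty\le2\|\ell_t\|_\infty$, the conditional second moments of $\xi_t$ are bounded. In particular $\xi_t=o(t)$ almost surely.

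By dominated convergence, $Q$ preserves continuous functions, and $\mathbb E_w\phi(\Xi_m)$ is continuous in $w$ for Lipschitz $\phi$. The drift $h(w)=\mathbb E_w\xi_1$ is continuous and has the form $g(w)\mathbf 1-wB$ with $g$ scalar.

Call a feasible set $U$ *persistent* if some invariant distribution charges $\{w:\operatorname{supp}w=U\}$.

**Lemma 7.** *Let $\mu$ be an invariant distribution carried by vectors with feasible support, and let $\lambda_U=\mu(\operatorname{supp}w=U)$. Every $U$ with $\lambda_U>0$ is balanced, and*
$$\int w\,d\mu=\sum_U\lambda_U\pi(U),\qquad \int h\,d\mu=-\sum_U\lambda_U\rho(U).$$

*Proof.* Conditioning on the support preserves invariance, so assume $\lambda_U=1$. Start the chain from $\mu$. For $j\in U$, stationarity gives $\Xi_{t,j}/t=(X_{t,j}-X_{0,j})/t\to0$ in probability. This sequence is bounded in $L^2$ and has mean $\int h_j\,d\mu$, so that mean is zero. Thus $p=\int w\,d\mu$ satisfies $(pB)_j=\int g\,d\mu$ on $U$. Hence $p=\pi(U)$ and $\int g\,d\mu=v(U)$. ∎

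**Lemma 8** (Escape). *Let $\mathcal U$ be a nonempty family of feasible sets, closed under taking nonempty subsets, and let $F=\{w:\operatorname{supp}w\in\mathcal U\}$. Let $\phi$ be a minimum of finitely many linear forms, with $\phi(-\rho(U))>0$ for every persistent $U\in\mathcal U$.*

*There are an integer $m$ and an open set $O\supseteq F$ in $\Delta$ such that the following hold for each $M\ge0$, provided $\phi$ involves only coordinates in $V=\operatorname{supp}w_0$.*

*(a) Almost surely, uniformly over the intervals $[t',t]$ on which $\phi(X_u)>M$ implies $w_u\in O$,*
$$\#\{u\in[t',t]:\phi(X_u)>M\}\le m\,\phi(X_t)^++o(t).$$

*(b) Suppose that $\phi(-\ln w)>M$ implies $w\in O$ for all $w$ with support $V$. Then the event $E=\{\liminf\phi(X_t)/t>0\}$ holds almost surely on $\{\sup_t\phi(X_t)=\infty\}$.*

*(c) Suppose, in addition to the hypothesis of (b), that $\phi\big(\max_{j\in V}(pB)_j\mathbf 1-pB\big)>0$ for some $p\in\Delta$ supported in $V$. Then $\mathbb P(E)>0$, and $V$ is not persistent.*

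*Proof.* The function $\phi$ is Lipschitz, concave and positively homogeneous, hence superadditive. We claim that for some $m$, $\mathbb E_w\phi(\Xi_m)>1$ for all $w\in F$.

Otherwise, choose for each $m$ a starting point in $F$ where this fails, and let $\mu_m$ be the empirical distribution of the first $m$ states. Since $F$ is compact, $\mu_m$ converges in law along a subsequence to a random distribution $\mu$ on $F$. By orthogonality of martingale differences, $\mu_m(Qf-f)\to0$ in $L^2$ for each continuous $f$, and $\Xi_m/m-\mu_m(h)\to0$ in $L^2$. So $\mu$ is almost surely invariant, and $\mathbb E\phi(\Xi_m)/m\to\mathbb E\phi(\mu(h))$. This limit is positive by Lemma 7 and concavity, a contradiction.

Fix such an $m$ and let $O=\{w:\mathbb E_w\phi(\Xi_m)>1\}$.

(a) Let $\psi_u=(\phi(X_u)-M)^+$. By superadditivity, for $u$ in such an interval,
$$\mathbb E[\psi_{u+m}-\psi_u\mid\mathcal F_u]\ge\mathbb 1\{\phi(X_u)>M\}.$$
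The differences $\psi_{u+m}-\psi_u$ have bounded second moments. Apply the martingale strong law along each residue class modulo $m$. The count is then at most
$$\sum_{u=t'}^t(\psi_{u+m}-\psi_u)+o(t)\le\sum_{k=1}^m\psi_{t+k}+o(t)=m\psi_t+o(t).$$

(b) Let $Z_k$ be the sum over $l<k$ of the variables $\phi(X_{(l+1)m}-X_{lm})$, each centered by its conditional mean. Doob's inequality on dyadic blocks gives
$$\mathbb P(\exists k:Z_k\le-k/2-z)\le C\sum_{l\ge0}\frac{2^{l+1}}{(2^{l-1}+z)^2}\le\frac12$$
for some $z>0$ that does not depend on $w_0$. Suppose $\phi(X_0)>M+z$. Outside the displayed event, induction gives
$$\phi(X_{km})\ge\phi(X_0)+k+Z_k>M+k/2\quad\text{for all }k,$$
so $E$ holds. Thus $\mathbb P(E\mid\mathcal F_t)\ge1/2$ whenever $\phi(X_t)>M+z$. Lévy's zero–one law proves (b).

(c) Fix a sequence $i_1,i_2,\dots$ in $V$ with limiting frequencies $p$. If these selections are forced, the law of large numbers gives $\phi(X_t)\to\infty$. Up to time $t$, the law of PTS restricted to these selections has the positive density $\prod_{u\le t}w_{u-1,i_u}$ with respect to the forced law. So PTS reaches $\{\phi>M+z\}$ with positive probability, and $\mathbb P(E)>0$.

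This holds from every starting point with support $V$. A stationary chain with support $V$ would have $\phi(X_t)/t\to0$ in probability, so none exists. ∎

The next lemma is the source of inequality (4).

**Lemma 9.** *Every persistent set is CR.*

*Proof.* Let $T$ be a minimal counterexample. Then $T$ is balanced, $|T|\ge2$, and $v=v(T)<0$. Let $B_T$ be the submatrix of $B$ on $T$.

The matrix $B_T$ is invertible. Indeed, suppose $uB_T=0$. For small $\varepsilon$, the normalization of $\pi(T)+\varepsilon u$ balances $T$. By uniqueness, $u$ is a multiple of $\pi(T)$, and $v\ne0$ forces $u=0$.

Let $c$ be the column vector with $B_Tc=v\mathbf 1$. Multiplying on the left by $\pi(T)$ gives $\sum_jc_j=1$. Put $\phi(x)=\sum_{j\in T}c_jx_j$. For persistent $U\subsetneq T$, minimality gives
$$\phi(-\rho(U))=v(U)-\pi(U)B_Tc=v(U)-v>0 .$$

Apply Lemma 8 with $V=T$ and with $\mathcal U$ the nonempty proper subsets of $T$. The vectors supported in $T$ and lying outside $O$ form a compact set, and all of them have support $T$. So $\phi(-\ln w)$ is bounded there, and the hypothesis of (b) holds for large $M$. For $p=e_i$ with $i\in T$, the quantity in (c) is
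$$\max_{j\in T}B_{ij}-v\ge B_{ii}-v>0.$$
Hence $T$ is not persistent, a contradiction. ∎

We will use one more choice of $\phi$. Let $U$ be stable, with weights $q$ as in (2). Let $T\supsetneq U$ satisfy $\rho_j(U)<0$ on $T\setminus U$. Define

$$\phi_{U,T}(x)=\min_{j\in T\setminus U}x_j-\kappa\sum_{i\in U}q_ix_i. \tag{6}$$

This function is positive at $-\rho(U)$. For large $\kappa$, Lemma 9 and (2) make it positive at $-\rho(U')$ for every persistent $U'\subsetneq U$. So Lemma 8 applies with $\mathcal U$ the nonempty subsets of $U$.

The inequality $\phi_{U,T}(-\ln w)>M$ forces $w_j<e^{-M}$ on $T\setminus U$. Fix $M$ so large that this implies $w\in O$ whenever the weight outside $T$ is small enough. Then parts (b) and (c) apply with $V=T$ and $p=\pi(U)$.

### A.2 Scaling limits

From now on $w_0$ is positive. By the martingale strong law, almost surely $\sum_{u\le t}\ell_u=n_tD+o(t)$, and therefore

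$$X_t=\max(n_tB)\mathbf 1-n_tB+o(t). \tag{7}$$

In the same way, almost surely:

- the selection counts of the particles equal $n_t+o(t)$;
- $X_t=\sum_{u<t}h(w_u)+o(t)$;
- $\sum_{u<t}(Qf-f)(w_u)=o(t)$ for all continuous $f$, by separability.

Fix a sample path with these properties, and with the finitely many almost-sure properties from Lemma 8 that are used below. For a scaling limit $n$ along $t_k$, put
$$x(s)=\max(n(s)B)\mathbf 1-n(s)B.$$
By (7), $x$ is the locally uniform limit of $X_{st_k}/t_k$. Also $x\ge0$ and $L(s)=\{j:x_j(s)=0\}$.

Suppose $T$ is feasible and $L(s)\subseteq T$ on $[a,b]$, where $0<a<b$. The weights outside $T$ then tend to zero uniformly on $[at_k,bt_k]$. Let $\mu$ be a subsequential limit of the empirical distributions of $w_u$ on these intervals. It is invariant and carried by vectors supported in $T$. By Lemmas 7 and 9,

$$\frac{n(b)-n(a)}{b-a}=\sum_U\lambda_U\pi(U),\qquad\frac{x(b)-x(a)}{b-a}=-\sum_U\lambda_U\rho(U), \tag{8}$$

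where the sums run over persistent, hence CR, sets $U\subseteq T$.

**Lemma 10.** *For almost every $s$, the set $L=L(s)$ is CR, and*
$$\dot n=\pi(L),\qquad\dot x=-\rho(L),\qquad\tfrac{d}{ds}\max(nB)=v(L).$$

*Proof.* Let $n$ and $\max(nB)$ be differentiable at $s$. For small $\varepsilon$, the leaders on $[s,s+\varepsilon]$ lie in $L$. By (8), the increment of $n$ on this interval is supported in $L$, and the increment of $\max(nB)$ is $\varepsilon\sum_U\lambda_Uv(U)\ge0$.

For $j\in L$, the function $x_j$ has a minimum at $s$. Thus $\dot x_j(s)=0$, which means $(\dot nB)_j=\frac d{ds}\max(nB)\ge0$. So $\dot n$ balances $L$ and $v(L)\ge0$. Assumption 2(b) completes the proof. ∎

### A.3 Two or three leaders

For $s_0>0$, let $J$ be the maximal open interval around $s_0$ on which $L(s)\subseteq L(s_0)$.

**Lemma 11.** *If $L(s_0)=\{i,j\}$, then up to exchanging $i$ and $j$ one of the following holds.*

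- *Crossing: $B_{ij}>0>B_{ji}$. In $J$, $L=\{i\}$ before $s_0$ and $L=\{j\}$ after $s_0$.*
- *Sliding: the pair is CR. In $J$, $L=\{i,j\}$ from $s_0$ on, and $L$ is constant just before $s_0$.*

*Proof.* Let $W=x_j-x_i$. By Lemma 10, almost everywhere on $J$ we have $\dot W=-B_{ij}$ where $W>0$, and $\dot W=B_{ji}$ where $W<0$. The set $\{W=0\}$ is null unless the pair is CR.

If both entries are negative, $|W|$ is strictly increasing on $J$, which contradicts $W(s_0)=0$. If the signs differ, $W$ is strictly monotone. If both entries are positive, $|W|$ is nonincreasing. ∎

**Lemma 12.** *Let $T$ be a feasible triple. If $T$ has an exit, then (2) has no solution. If $T$ has no exit and (2) has no solution, then the only CR subsets of $T$ are singletons, and some $q\ge0$ satisfies $\sum_{j\in T}B_{ij}q_j<0$ for all $i\in T$.*

*Proof.* The first claim is immediate. For the second, the minimax theorem gives a probability vector $\lambda$ on the proper CR subsets with $\sum_U\lambda_U\rho(U)\le0$ on $T$. A CR pair is not an exit, so its vector $\rho$ is nonnegative and nonzero on $T$. Discard the pairs and renormalize. This gives a probability vector $\lambda$ on $T$ with $\lambda B_T\le0$.

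No singleton is an exit, so every row of $B_T$ has a positive entry. Thus $\lambda$ is not a unit vector. If its support were $\{1,2\}$, then $B_{12},B_{21}<0$. This would force $B_{13},B_{23}>0$, contradicting $(\lambda B_T)_3\le0$. So $\lambda>0$, and every column has a negative entry.

After relabeling, we therefore have $B_{j-1,j}>0>B_{j+1,j}$, with indices modulo 3. In particular no pair is CR. The inequalities $\lambda_{j-1}B_{j-1,j}\le\lambda_{j+1}|B_{j+1,j}|$ are not all equalities, by Assumption 2(b). Hence
$$\prod_jB_{j-1,j}<\prod_j|B_{j+1,j}|.$$
A probability vector $p$ with $pB_T\ge0$ would be positive, by the sign pattern, and would give the reverse inequality. So there is no such $p$. Therefore $T$ is not CR, and the minimax theorem yields $q$. ∎

**Lemma 13.** *If a feasible triple $T$ has an exit, then $L(s)=T$ cannot hold throughout an interval of positive length.*

*Proof.* Suppose it holds on $[a,b]$, and take $\mu$ and $\lambda$ as in (8). Then

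$$\sum_U\lambda_U\rho_j(U)=0\qquad(j\in T). \tag{9}$$

Let $U$ be any exit and let $\phi=\phi_{U,T}$. By Lemma 8(c), $T$ is not persistent, so $\lambda_T=0$.

On $[at_k,bt_k]$, the weights outside $T$ tend to zero and $\phi(X_u)=o(t_k)$. By Lemma 8(a) with $V=[N]$, the fraction of this interval spent in
$$G=\{w:w_i>0\text{ for }i\in U,\ \phi(-\ln w)>M\}$$
tends to zero. With the convention $-\ln0=\infty$, the set $G$ is open and contains every vector with support $U$. So $\lambda_U\le\mu(G)=0$. Thus $\lambda$ charges only proper CR subsets that are not exits.

Label $T=\{1,2,3\}$, and suppose first that $\{3\}$ is an exit. Then no CR pair in $T$ contains 3. Coordinates 1 and 2 of (9) give $\lambda_2=\lambda_1=0$. Coordinate 3 then gives $\lambda_{12}=0$, a contradiction.

Suppose next that $\{1,2\}$ is an exit, so that $B_{12},B_{21}>0$. A charged pair is not an exit, so its vector $\rho$ is positive at the third particle. If $\lambda_{13}>0$, then $B_{31}>0$, and all terms in coordinate 1 of (9) are nonnegative. This forces $\lambda_3=0$. Coordinate 2 is then $\lambda_1B_{12}+\lambda_{13}\rho_2(\{1,3\})>0$, which is impossible. So $\lambda_{13}=0$, and by symmetry $\lambda_{23}=0$. Now (9) reads $\lambda B_T=0$, contrary to Assumption 2(b). ∎

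**Lemma 14.** *Suppose $T=L(s_0)$ is a triple that is not stable. Then $s_0$ is the only time in $J$ at which $L=T$. The set $L$ is constant just before $s_0$, and it equals a fixed exit just after $s_0$. If $L$ is a pair just before $s_0$, then $T$ has only one exit, and that exit contains the third particle.*

*Proof.* Suppose (2) has a solution $q$. Then $\sum_{j\in T}q_jx_j$ is nonincreasing on $J$, so $L=T$ after $s_0$. By Lemma 10, $T$ is CR and hence stable, a contradiction.

Suppose $T$ has no exit, and take $q$ from Lemma 12. Then $\sum_{j\in T}q_jx_j$ is nonnegative, strictly increasing on $J$, and zero at $s_0$. This is impossible. So $T$ has an exit.

The crossing directions within $T$ do not form a 3-cycle, since that sign pattern has no exit. Therefore, by Lemma 11, a subinterval of $J$ on which $L\ne T$ contains at most two crossings, possibly followed by sliding.

If such a subinterval starts at a time $s_1$ with $L(s_1)=T$, then $L$ is a constant $U$ just after $s_1$. There $x_j(s)=-(s-s_1)\rho_j(U)$ on $T$, so $U$ is an exit. The coordinates in $T\setminus U$ keep increasing, and $L=U$ for the rest of $J$. Hence $\{s\in J:L(s)=T\}$ is an interval. By Lemma 13 it is a single point.

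Finally, suppose $L=\{1,2\}$ just before $s_0$. Then $B_{12},B_{21}>0$ and $\rho_3(\{1,2\})>0$, so every exit contains 3. If $\{3\}$ is an exit, neither $\{1,3\}$ nor $\{2,3\}$ is CR. If $\{1,3\}$ is an exit and $p=\pi(\{1,3\})$, then $p_1B_{12}+p_3B_{32}<p_3B_{31}$, so $B_{32}<B_{31}$. An exit $\{2,3\}$ would give the opposite inequality. ∎

### A.4 Completion of the proofs

*Proof of Proposition 1.* Lemma 10 gives (a) and (b), because $v(L)=\sum_{i,j}\pi_i\pi_jD_{ij}-\sum_i\pi_iD_{ii}$. CR sets of size at most two are stable. By Lemma 14, a triple that is not stable leads only at isolated times. This gives (c). ∎

*Proof of Corollary 2.* (a) If $r_t$ converges, then $\bar w_tD$ converges to some vector $y$. Every scaling limit has $L(s)=T:=\arg\max y$ for all $s>0$, so $n(s)=s\pi(T)$. Hence $\bar w_t\to\pi(T)$. By (7), $t^{-1}\ln w_t\to\rho(T)$, which is negative off $T$. Therefore $S=T$, and Proposition 1 gives the remaining claims.

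(b) By Assumption 2(a), the $(K+1)$th smallest coordinate of $\max(pB)\mathbf 1-pB$ is positive for every $p\in\Delta$. It is continuous in $p$, so it is bounded away from zero. Apply (7). ∎

*Proof of Proposition 3.* Let $T$ be a sink. If $T=[N]$, let $E$ be the sure event. Otherwise let $E$ be the event of Lemma 8 for $\phi_{T,[N]}$. In either case $\mathbb P(E)>0$, and $E$ holds almost surely when $-\rho(T)$ is a limit point of $X_t/t$.

On $E$, every scaling limit has $L(s)\subseteq T$ for all $s>0$. Take $q$ from (2). The function $\sum_{j\in T}q_jx_j(s)$ is nonnegative and starts at zero. Its derivative is zero where $L=T$ and negative at almost every other time. So $L=T$ almost everywhere, $n(s)=s\pi(T)$, and PTS settles at $T$. The last assertion follows with Corollary 2(a). ∎

## Appendix B. Analysis of PTS for Two and Three Actions

For a vector $n$ indexed by particles, let $\hat n_a=\sum_{i:A(i)=a}n_i$. Let $\Omega$ be the set of limit points of $r_t$. It consists of the points $\hat n(1)$, as $n$ ranges over the scaling limits.

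### B.1 Two actions

**Lemma 15.** *Under Assumptions 1 and 2, almost surely, if some point of $\Omega$ uses at most two actions, then PTS settles at a sink.*

*Proof.* Choose a scaling limit with $\hat n(1)$ equal to that point. On $(0,1]$, the path $r(s)=\hat n(s)/s$ lies in a segment, and $|L(s)|\le2$ by Assumption 2(a). By Lemma 11, the changes of $L$ are locally finite, and sliding continues until $s=1$ once it has started.

While a single particle leads, $r(s)$ is monotone. At a crossing it passes through the tie point, so it keeps its direction. Each particle is the sole leader on a subinterval of the segment, so there are only finitely many crossings.

Therefore $L$ equals a fixed CR set $U$ on some interval $(0,\varepsilon)$. There $x(s)=-s\rho(U)$, so $\rho(U)$ is negative off $U$. Since $|U|\le2$, the set $U$ is a sink. Also $\rho(U)$ is a limit point of $t^{-1}\ln w_t$, so Proposition 3 applies. ∎

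*Proof of Corollary 4.* The hypothesis of Lemma 15 holds on every path. ∎

### B.2 Generic particles

With three actions, let $\Sigma$ be the triangle of action frequencies, with corners $e_1,e_2,e_3$. The leaders at $r\in\Sigma$ are the particles that minimize the linear form $d_j(r)=\sum_ar_ad_{j,a}$.

The *cell* of $i$ is the convex set where $i$ is the only leader. An *edge* is a set where exactly two given particles lead. A *vertex* is a point with three leaders. By Assumption 2(a), the line of an edge contains no corner. For the same reason, a feasible triple cannot tie on $\partial\Sigma$, so it ties at only one point of $\Sigma$.

A *connection* is a polygonal path in the interior of $\Sigma$ from a vertex to a vertex, possibly the same one. It passes through distinct cells $i_1,\dots,i_m$, heads toward $e_{A(i_k)}$ in cell $i_k$, and changes cells at edge points.

Consider also a cyclic list of $m\ge3$ distinct particles, not all with the same action. Let $g_k=d_{i_{k+1}}-d_{i_k}$. The *return map* of the list is the composition of the central projections from the line $\{g_{k-1}=0\}$ to the line $\{g_k=0\}$, with centers $e_{A(i_k)}$.

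**Lemma 16.** *For each assignment of actions to particles, Assumption 2 holds for almost every $d$. With three actions, almost every $d$ also has these properties:*

*(G1) there is no connection;*

*(G2) no return map has a fixed point with derivative $\pm1$.*

There are finitely many assignments, so one null set serves for all of them. For a Bernoulli bandit with independent uniform particles, $d$ has a density, so that set has probability zero.

*Proof.* If Assumption 2(a) fails, then $k+1$ particles tie under a distribution on $k$ actions. So a $k\times k$ determinant of differences $d_{j,a}-d_{j_0,a}$ vanishes. If (a) holds and (b) fails, then $\det B_T=0$ for a set $T$ of at least two particles with distinct actions. The off-diagonal entries of such a $B_T$ can be chosen freely. In both cases the determinant is a nonzero polynomial in $d$.

*(G1).* Fix the two vertex triples and the list of cells. There are finitely many choices. The nondegenerate $d$ that admit such a connection form a semialgebraic set, by the Tarski–Seidenberg theorem. So it suffices to show that this set has no interior point. Suppose $d$ is one, with a connection from $u$ to $u'$.

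If the connection is straight, then $u\ne u'$, and these two points are collinear with the corner $e_{A(i_1)}$. Compose all the forms $d_j$ with a linear map close to the identity. The map can be chosen to move the vertices so that this collinearity fails, a contradiction.

Otherwise there are a turning point $y$ and a linear form $z$ with $z(u)=z(u')=0\ne z(y)$. Say $y$ lies between cells $i_k$ and $i_{k+1}$. Add $\varepsilon z$ to each of $d_{i_{k+1}},\dots,d_{i_m}$. This leaves both vertices in place. It also leaves in place every line at which the path changes cells, except the $k$th.

The perturbed path turns at a different point of the same incoming line. It therefore leaves along a different line through $e_{A(i_{k+1})}$. The later central projections are injective, so the last segment lies on a different line through $e_{A(i_m)}$. That line misses $u'$, a contradiction.

*(G2).* In $\mathbb R^3$, the return map is induced by a linear map $\mathsf M$ of a plane. This map is the composition of the projections between the planes $\{g_k=0\}$ along the vectors $e_{A(i_k)}$. Projection along $e_a$ preserves the area form $\det(e_a,\cdot,\cdot)$, so
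$$\det\mathsf M=\prod_k\frac{g_k(e_{A(i_{k+1})})}{g_k(e_{A(i_k)})}.$$
If the derivative at a fixed point is $\beta$, then $(\operatorname{tr}\mathsf M)^2/\det\mathsf M=(1+\beta)^2/\beta$. The left side is a rational function of $d$, so it suffices to show that it is not constant.

Take $m$ distinct lines through one interior point, none containing a corner. Any three of their forms satisfy a linear relation with nonzero coefficients. So all $m$ forms can be scaled by nonzero constants to sum to zero, and they then arise as the $g_k$ for some $d$. The common point is an eigenvector of $\mathsf M$ with eigenvalue 1, so $\beta=\det\mathsf M$ there. Now rotate one line at which the action changes. This varies exactly one factor of the product, so $\beta$ takes a continuum of values. ∎

### B.3 Three actions

Let $d$ be as in Lemma 16. Fix a sample path on which the preceding almost-sure statements hold and PTS does not settle at a sink.

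By Lemma 15, $\Omega$ is a compact subset of the interior of $\Sigma$. It contains no vertex whose leaders form a stable triple $T$. Indeed, such a vertex would equal $\hat\pi(T)$, by uniqueness of the tie point. Then $T$ would be a sink, and (7) and Proposition 3 would make PTS settle there.

An *orbit* is a curve $\gamma(\tau)=e^{-\tau}\hat n(e^\tau)$, $\tau\in\mathbb R$, where $n$ is a scaling limit. The orbits are exactly the locally uniform limits of $\tau\mapsto r_{t_ke^\tau}$. They form a compact family that is invariant under time shifts, and their ranges cover $\Omega$.

By Lemmas 11 and 14, an orbit consists of locally finitely many *pieces*. On each piece the leaders form a fixed singleton or CR pair $U$, and

$$\gamma'=\hat\pi(U)-\gamma. \tag{10}$$

Since $\hat\pi(U)\in\partial\Sigma$, each piece is a straight segment, traversed at nonzero speed in finite time.

**Lemma 17.** *The set $\Omega$ contains a simple closed polygon $\Gamma$ such that every orbit meeting $\Gamma$ runs around it periodically from then on. The polygon visits each cell at most once, and it enters each vertex on it by sliding.*

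*Proof.* We use two standard consequences of the Jordan curve theorem. An injective polygonal curve that meets a segment only by crossing it in one direction does so in monotone order. A simple closed polygon with the same property crosses the segment at most once.

By Birkhoff's recurrence theorem, some orbit $\gamma$ is recurrent under forward time shifts. Suppose it is injective. Then it passes through vertices finitely often. Sliding ends only at a vertex, so $\gamma(\tau_0)$ lies in a cell for some $\tau_0$. Take a short transversal through this point inside the cell. By recurrence, later crossings of the transversal accumulate at $\gamma(\tau_0)$. This contradicts their monotone order.

So $\gamma$ is not injective. It is locally injective, because adjacent pieces lie in different cells or edges. Hence it contains a simple closed loop $\Gamma$. If $\Gamma$ had two different chords in one cell, a segment in the cell through both would be crossed twice, always in the same direction. So $\Gamma$ visits each cell at most once.

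Suppose $\Gamma$ entered a vertex from a cell. Follow it backward to the previous vertex. Since sliding ends only at a vertex, this part of $\Gamma$ is a connection, contrary to (G1). So every vertex on $\Gamma$ is entered by sliding, and by Lemma 14 it has a unique exit. Together with Lemma 11 and (10), this determines the forward motion from every point of $\Gamma$. ∎

**Lemma 18.** *There are $H\ne0$ and $\delta_0>0$ such that every orbit with $\operatorname{dist}(\gamma(0),\Gamma)\le\delta_0$ satisfies*
$$\operatorname{dist}(\gamma(H),\Gamma)\le\tfrac12\operatorname{dist}(\gamma(0),\Gamma).$$

*Proof.* Suppose first that $\Gamma$ contains a vertex, and let $H$ be its period. We claim that $\gamma(H)\in\Gamma$ whenever $\gamma(0)$ is close enough to $\Gamma$. Otherwise there are orbits $\gamma_k\to\gamma$ with $\gamma(0)\in\Gamma$ and $\gamma_k(H)\notin\Gamma$.

Choose an interval $[\tau_1,\tau_2]\subset(0,H)$ strictly inside a sliding piece of $\gamma$, with leaders $\{i,j\}$. For large $k$, the leaders of $\gamma_k$ on this interval lie in $\{i,j\}$. The gap $|x_i-x_j|$ of $\gamma_k$ at $\tau_1$ tends to zero, and it decreases at a rate bounded below until it vanishes. So $\gamma_k(\tau_2)$ lies on the same edge as $\gamma(\tau_2)$ and close to it, and hence on $\Gamma$. By Lemma 17, $\gamma_k(H)\in\Gamma$, a contradiction.

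Suppose now that $\Gamma$ contains no vertex. Then it has no sliding piece. Nearby orbits cross the same edges transversally, both forward and backward in time. Their successive passages through one edge are given by the return map, whose derivative $\beta$ at $\Gamma$ satisfies $|\beta|\ne1$ by (G2). During one circuit, the distance to $\Gamma$ stays within constant factors of the distance at that edge. Take $H$ large and positive if $|\beta|<1$, and large and negative if $|\beta|>1$. Then take $\delta_0$ small. ∎

*Proof of Proposition 5.* If PTS settles at a sink, Corollary 2 gives (5) and the exponential decay. Otherwise take $\Gamma$, $H$ and $\delta_0$ as above, and fix $0<\delta\le\delta_0$. For all large $\tau$,
$$\operatorname{dist}(r_{e^\tau},\Gamma)\le\delta\quad\Longrightarrow\quad\operatorname{dist}(r_{e^{\tau+H}},\Gamma)\le\delta,$$
since otherwise a limiting orbit would violate Lemma 18.

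The premise holds for arbitrarily large $\tau$, because $\Gamma\subseteq\Omega$. Iterate the implication, forward or backward according to the sign of $H$. It follows that the premise holds somewhere in every sufficiently late closed interval of length $|H|$. Since $\delta$ is arbitrary, every orbit meets $\Gamma$ in every closed interval of length $|H|$. By Lemma 17, every orbit runs around $\Gamma$ at all times. This proves (ii).

Let $S'$ be the set of particles that lead on some piece of $\Gamma$. Each $\pi\in\Pi$ equals $n(1)=\int_0^1\pi(L(s))\,ds$ for some scaling limit. The interval $(0,1)$ contains full circuits, so $\operatorname{supp}\pi=S'$.

Every leader at a point of $\Gamma$ belongs to $S'$. At an edge point this follows from Lemma 11. At a vertex, two of the leaders form the incoming pair, and the third belongs to the exit by Lemma 14. Therefore $\bigcup_{\pi'\in\Pi}\arg\max(\pi'D)=S'$. By (7) and compactness of $\Pi$, all other weights decay exponentially. So $S=S'$. ∎

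### B.4 A cycle through all the particles

*Proof of Proposition 6.* Define linear forms on $\mathbb R^3$ by
$$F_1=r_3-2r_2,\qquad F_2=r_1-2r_3,\qquad F_3=r_2-2r_1.$$
Choose $1/7<c_1<\dots<c_{N-2}<4/7$ and a small $\varepsilon>0$. Give each particle $k\le N-2$ the action 1 and the form
$$f_k=F_1+\varepsilon\big(2c_kr_1-c_k^2(r_1+r_2+r_3)\big).$$
Give the last two particles the actions 2 and 3, with forms $f_{N-1}=F_2$ and $f_N=F_3$. On $\Sigma$, we have $f_k=F_1+\varepsilon r_1^2-\varepsilon(r_1-c_k)^2$. So where $r_1=c_k$, the form $f_k$ strictly exceeds the other forms with action 1.

We realize these data with $d_{j,a}=C-f_j(e_a)$ for $a\le3$. For large $C$, the equation $\mathrm{KL}(\mathrm{Ber}(\theta_a^*)\,\|\,\mathrm{Ber}(y))=d_{j,a}$ has one root above $1/2$ and one below. Let $\theta_a^{(j)}$ be the upper root if $a=A(j)$, and the lower root otherwise. Set $\theta_a^{(j)}=1/4$ for $a>3$. These particles have the prescribed actions.

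Take a neighborhood of this particle set in which the actions and the strict inequalities above persist, and in which the forms change by $O(\varepsilon)$. Proposition 5 applies to almost every particle set in the neighborhood. Fix one of them. Uniformly in $p\in\Delta$,
$$(pB)_j=F_{A(j)}(\hat p)+O(\varepsilon).$$

A pair with distinct actions has $B_{ij}B_{ji}<0$. A balanced triple has $v=-1/3+O(\varepsilon)$, because $F_1+F_2+F_3=-1$ on $\Sigma$. So only singletons are CR. None of them is a sink, since every row of $B$ has a positive entry. Hence case (ii) of Proposition 5 occurs almost surely, and $\bar w_t$ does not converge.

By Lemma 10, $\max(n(s)B)=0$ for all $s$. Thus every leader $j$ at a point of $\Gamma$ has $F_{A(j)}=O(\varepsilon)$ there. Along $\Gamma$ the action must change, and it can change only by crossings in the order $1\to2\to3\to1$.

So $\Gamma$ has a stretch with action 1. It starts where $F_3$ and $F_1$ are $O(\varepsilon)$, and ends where $F_1$ and $F_2$ are $O(\varepsilon)$. These two points are within $O(\varepsilon)$ of $(1,2,4)/7$ and $(4,1,2)/7$, respectively. The stretch therefore meets every line $r_1=c_k$, and particle $k$ is the only leader there. Each of the last two particles is the only leader on a stretch with its own action.

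Every particle is thus the unique leader at some point of $\Omega$. By (7), its weight tends to 1 along a subsequence. ∎
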